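# On the Generalization Error of Alternate Training in Gibbs and Langevin Meta Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In alternate training, the task-specific parameters are fitted on one part of each task's data and the meta parameter on the other. We determine the worst-case effect of this split on Gibbs-type learners. With $m$ tasks, inverse temperature $\gamma$ and a loss in $[0,1]$, a jointly trained meta parameter overfits the tasks by at most $\gamma/(2m)$. We show that the same two Gibbs updates, run on different parts of the data, can memorize all the tasks at every temperature. Our main result concerns first-order Langevin training with a $G$-Lipschitz loss and a base-learner at the Bayesian temperature or colder. Its worst-case long-run error has order $\min\{1,\kappa/\sqrt m,e^{\Theta(\kappa^2)}/m\}$, where $\kappa=\gamma G$. The lower bound is reached in polynomial time and dimension.

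## I. Introduction

Meta learning uses $m$ related tasks to choose a shared parameter from which a new task can be learned [2]. Chen et al. [3] distinguish two ways to train it. *Joint training* updates all parameters on the same data. *Alternate training* updates the task-specific parameters on a training split and the shared parameter on a validation split. The latter is used by MAML [4], often in a first-order form that does not differentiate through the adaptation step.

Bu et al. [1] model joint training by a Gibbs algorithm. They use symmetrized KL information to obtain fast rates, and they leave alternate training as future work. There is reason to hope for a similar answer: for Langevin dynamics on a bounded loss, the temperature alone controls generalization at all times [12].

We show that these guarantees fail under alternate training, and we find the rate that replaces them. Our contributions are as follows:

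- Alternating the two conditionals of the meta Gibbs algorithm on different splits has worst-case error $1$, at every temperature and sample size (Theorem 1).
- For first-order Langevin training, we prove matching upper and lower bounds (Theorems 2 and 3). Once $\kappa=\gamma G$ exceeds a constant times $\sqrt{\log m}$, the rate is $\min\{1,\kappa/\sqrt m\}$, up to constant factors.
- In that regime, the trained parameter can reveal order $\kappa^2$ bits of a single task, although joint training on the same instance is $2\gamma/m$-differentially private (Corollary 1).

| Training rule | Worst-case stationary error |
|---|---|
| Joint | at most $\gamma/(2m)$ |
| Split, full gradient | at most $\gamma/(2m)$ |
| Split, alternating Gibbs updates | $1$ |
| Split, first-order Langevin | order $\min\{1,\kappa/\sqrt m,e^{\Theta(\kappa^2)}/m\}$ |

## II. Preliminaries

We write $D(P\|Q)$ for KL divergence and $I(X;Y)$ for mutual information. The symmetrized KL information is
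$$I_{\rm SKL}(X;Y)=I(X;Y)+D(P_X\otimes P_Y\|P_{X,Y}).$$
The $(\gamma,\pi,f)$-Gibbs distribution is proportional to $\pi(du)e^{-\gamma f(u)}$.

Let $D,D_1,\dots,D_m$ be i.i.d., let $U$ be computed from $D_{1:m}$, and let $f$ take values in $[0,1]$. Define
$$\mathrm{gap}(f)=\mathbb E\Big[f(U,D)-\frac1m\sum_{i}f(U,D_i)\Big].$$
Xu and Raginsky [6] prove
$$|\mathrm{gap}(f)|\le\sqrt{I(U;D_{1:m})/(2m)}.\tag{1}$$
Exchanging $D$ with $D_i$ gives a second bound: $|\mathrm{gap}(f)|$ is at most the largest total variation change in the law of $U$ caused by replacing one $D_i$.

A law $\nu$ on $\mathbb R^d$ has Poincaré constant $\mathsf P$ if $\mathrm{Var}_\nu f\le\mathsf P\,\mathbb E_\nu\|\nabla f\|^2$ for all smooth $f$. We use three standard facts [20]:

- A Gaussian with identity covariance has $\mathsf P=1$.
- A change of density within $[1/a,a]$ multiplies $\mathsf P$ by at most $a^2$.
- The Langevin diffusion for $\nu$ contracts $\chi^2(\cdot\|\nu)$ by $e^{-2t/\mathsf P}$ in time $t$.

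## III. Background and Related Work

**Gibbs Algorithm and Meta Learning:** Aminian et al. [5] prove that $\mathrm{gap}(f)=I_{\rm SKL}(U;D_{1:m})/\gamma$ when $U$ is Gibbs with energy $\frac1m\sum_if(u,D_i)$. This identity is the starting point of [1]. For noisy alternate training, [3] gives upper bounds that accumulate over the iterations. The optimization bias of first-order MAML is studied in [13]. Gibbs samplers with incompatible conditionals also arise in modular Bayesian inference [14].

**Noisy Iterative Algorithms:** Time-dependent bounds for algorithms with bounded updates appear in [7], [8]. Time-uniform bounds for Langevin algorithms appear in [8]–[12]. In particular, Harel et al. [12] show that Langevin dynamics on a loss in $[0,1]$, started from its prior, stays within KL divergence $\gamma$ of that prior. Their argument requires a stationary law of Gibbs form.

**Origins of the Techniques:** The lower bounds are the new part of this paper. They borrow the idea of a Brownian ratchet [15], and Shannon's idea of coiling a long curve inside a bounded signal space [16]. They also use a Poincaré argument for mixtures, in the spirit of [19], and the derivative identity behind fingerprinting [21]. The upper bounds use known methods. The square-root bound is of the kind proved under weight decay in [8], and we obtain it by a change of measure as in [22]. The exponential bound uses reflection coupling [17] and is close to an estimate in [18].

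## IV. Meta Generalization Error of the Alternate Gibbs Algorithm

### A. Problem Formulation

Tasks are drawn i.i.d. from an environment $\tau$. Task $i$ supplies $n=n_{\rm tr}+n_{\rm va}$ i.i.d. samples, split as $D_i=(D_i^{\rm tr},D_i^{\rm va})$ with $n_{\rm tr},n_{\rm va}\ge1$. The loss $\ell(u,w,z)\in[0,1]$ depends on a meta parameter $u$ and a task-specific parameter $w$. Its average over a set of samples is denoted by $L_E$.

The base-learner is the Gibbs algorithm
$$P^\beta(dw\mid u,D^{\rm tr})\propto\pi(dw\mid u)\,e^{-\beta L_E(u,w,D^{\rm tr})}.\tag{2}$$
Its validation risk is
$$L_V(u,D)=\mathbb E_{W\sim P^\beta(\cdot\mid u,D^{\rm tr})}L_E(u,W,D^{\rm va}).$$
The mean $\mathbb E_DL_V(u,D)$ is the population meta risk after adapting to a new task with $n_{\rm tr}$ samples. The *meta generalization error* is
$$\overline{\rm gen}=\mathrm{gap}(L_V).$$
It vanishes when $U$ ignores the data. Our information measures include the draw of the tasks, so the relevant sample size is $m$. We do not use the $1/(mn)$ bound of [1], whose information term is conditioned on the training tasks.

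The *alternate Gibbs algorithm* repeats two steps. It draws $W_1,\dots,W_m$ independently from (2). It then draws $U$ with density proportional to
$$\pi(u)\prod_i\pi(W_i\mid u)\,\exp\Big(-\frac\gamma m\sum_iL_E(u,W_i,D_i^{\rm va})\Big).\tag{3}$$
Its output is a stationary sample. If both steps use all of $D_i$ and $\beta=\gamma/m$, this is the two-block sampler for the meta Gibbs algorithm of [1].

### B. Two Benchmarks

The following is the argument of [1], [5], with tasks as samples.

**Proposition 1.** *Let $U$ be $(\gamma,\pi,\frac1m\sum_if(u,D_i))$-Gibbs with $f\in[0,1]$. Then $|\overline{\rm gen}|\le\gamma/(2m)$. Replacing one task changes the density of $U$ by a factor of at most $e^{2\gamma/m}$.*

Indeed, $I\le I_{\rm SKL}=\gamma\,\mathrm{gap}(f)\le\gamma\sqrt{I/(2m)}$, so $I\le\gamma^2/(2m)$. Now apply (1) to $L_V$. The density bound follows from the Gibbs form.

Joint training satisfies the hypothesis with the free energy
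$$f_\beta(u,D)=-\beta^{-1}\log\int e^{-\beta L_E(u,w,D)}\pi(dw\mid u).$$
Langevin training on the full gradient of the validation risk satisfies it at stationarity, with $f=L_V$.

### C. Characterization of the Worst-case Error

The next theorem shows that the alternate algorithm has no such guarantee. Its proof is in Appendix A.

**Theorem 1.** *Fix any $m,n_{\rm tr},n_{\rm va}\ge1$ and $\beta,\gamma>0$. Over finite instances with a unique stationary law, the alternate Gibbs algorithm satisfies*
$$\sup\overline{\rm gen}=1,\qquad\inf\overline{\rm gen}=-1.$$
*Moreover, for every finite set $\mathcal T$, there is an instance with distinct tasks indexed by $\mathcal T$ in which $U$ determines the multiset of training tasks with probability arbitrarily close to one.*

**Remark 1.** The theorem includes $\beta=\gamma/m$, where the split is the only change from [1]. Since the error can be negative, it cannot equal a nonnegative information measure divided by $\gamma$.

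**Remark 2.** The proof uses a slow chain and a prior that couples $u$ to $w$. With a product prior, (3) has density at most $e^\gamma$ relative to $\pi$, and (1) gives $\sqrt{\gamma/(2m)}$. We next show that gradient updates violate even this bound, with a product prior and in polynomial time.

## V. Meta Generalization Error of the First-order Langevin Algorithm

### A. Notation

Let $u\in\mathbb R^d$ have prior $\pi=\mathcal N(0,I_d)$, and let the prior on $w$ be independent of $u$. A loss in $[0,1]$ is *admissible* if $\|\nabla_u\ell\|\le G$ and its $u$-derivatives of each higher order are bounded. The higher-order bounds do not enter our results.

The first-order update holds the adapted parameter fixed:
$$g(u,D)=\mathbb E_{W\sim P^\beta(\cdot\mid u,D^{\rm tr})}\nabla_uL_E(u,W,D^{\rm va}).$$
The *first-order Langevin algorithm* is
$$dU_t=\big(F(U_t)-U_t\big)dt+\sqrt2\,dB_t,\qquad U_0\sim\pi,\tag{4}$$
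with force $F=-\frac\gamma m\sum_ig(\cdot,D_i)$. Thus
$$\|F\|\le\kappa:=\gamma G.$$
A bounded smooth perturbation of the Ornstein–Uhlenbeck process converges in total variation to a unique stationary law. We denote this limit by $t=\infty$.

Without the split, $g=\nabla f_\beta$, and Proposition 1 applies at $t=\infty$ for every $\beta$. With the split, let $\mathcal E_t$ be the supremum of $|\overline{\rm gen}|$ at time $t$ over all dimensions, admissible losses, base priors and environments.

### B. Characterization of the Worst-case Error

Our main theorem is proved in Appendices B and C.

**Theorem 2.** *Fix $b_0\in(0,1]$. There are $c,C>0$, depending only on $b_0$, with the following property. If $G\ge1$, $\beta\ge b_0n_{\rm tr}$, $\min\{\kappa,m\}\ge C$ and $m\kappa^C\le t\le\infty$, then*
$$c\min\Big\{1,\frac\kappa{\sqrt m},\frac{e^{c\kappa^2}}m\Big\}\le\mathcal E_t\le\min\Big\{1,\frac\kappa{\sqrt m},\frac{3\kappa e^{\kappa^2/2}}m\Big\}.$$
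*The lower bound holds with $d\le\kappa^2$ and with either sign of the error. In particular, for $\kappa^2\ge C\log m$,*
$$\mathcal E_t\asymp\min\{1,\gamma G/\sqrt m\}.$$

Taking $b_0=1$ covers the Bayesian scaling $\beta=n_{\rm tr}$ and every colder base-learner. The constants are then universal, whatever the sizes of the two splits.

**Remark 3 (Cost of the first-order approximation).** Take $G=1$ and $\gamma=\sqrt m$. Joint training and full-gradient training have stationary error at most $1/(2\sqrt m)$. First-order training can have constant error.

The proof has three ideas. First, a base-learner that overfits can see one landscape on its training split and an unrelated one on its validation split. Second, two periodic landscapes that are out of phase exert a steady force on $U$ while leaving the validation risk constant. Third, such a force can hold $U$ near a graph with $e^{c\kappa^2}$ vertices drawn on a sphere. Weight decay does not pull along this graph, so a very small data-dependent force accumulates over its long edges.

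### C. Example: Recovering One Task

The same construction can expose a single task. The proof is in Appendix D.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\kappa^2\ge C\log m$. There is an instance with tasks indexed by $\{0\}\cup\{\pm1\}^k$, where $k\ge c\kappa^2$, with the following property. If exactly one training task has a nonzero index, then $99\%$ of the bits of that index can be decoded from $U_\infty$ with probability at least $1-e^{-c\kappa^2}$.*

This already occurs with $G=1$ and $\gamma$ of order $\sqrt{\log m}$. The privacy parameter $2\gamma/m$ of both benchmarks then tends to zero.

## VI. Distribution-free Upper Bound

The upper half of Theorem 2 needs only a bound on the update. The proof is in Appendix E.

**Theorem 3.** *Let $g(\cdot,D)$ be any smooth field with bounded derivatives and $\|g\|\le G$. For every $f\in[0,1]$ and $0\le t\le\infty$, the output $U_t$ of (4) satisfies*
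$$|\mathrm{gap}(f)|\le\min\Big\{\frac\kappa{\sqrt m},\ \frac{\kappa\sqrt t}m,\ \frac{3\kappa e^{\kappa^2/2}}m\Big\}.$$
*If each $g(\cdot,D)$ is the gradient of a possibly unbounded function, then also $|\mathrm{gap}(f)|\le2\kappa(1+\kappa)/m$ at $t=\infty$.*

**Remark 4.** Theorems 2 and 3 therefore give the worst-case long-run rate for the whole class of diffusions (4) with bounded updates. This class is the continuous-time, weight-decayed analogue of the algorithms in [7].

**Remark 5.** Suppose $C\sqrt{\log m}\le\kappa\ll\sqrt m$. Gradient fields then have stationary error $O(\kappa^2/m)$, the square of the rate in Theorem 2. The lower bound thus requires an update that is not a gradient. The second term of Theorem 3 also shows that time of order at least $m$ is needed to reach it.

## VII. Conclusion and Future Works

The fast rate of the Gibbs algorithm does not survive alternate training. Exact alternation can memorize at any temperature, and first-order Langevin training has the sharp rate of Theorem 2. Differentiating through the base-learner restores the fast stationary rate.

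These are worst-case results for specially designed losses, and the Langevin results concern continuous time and full batches. We have not determined the constant in the exponent, or the sharp Langevin rate when $\beta/n_{\rm tr}\to0$.

## Appendix

All lower bounds use tasks of one kind. For a finite label set $\mathcal T$, task $T\in\mathcal T$ emits $z=(T,x)$, where the serial number $x$ is uniform on $[K]$. Call a task's data *clean* if its $n$ serial numbers are distinct. This event is independent of the label and fails with probability at most $n^2/K$.

On clean data, both $L_V$ and the law of $U$ will depend only on the labels, and not on $K$. We therefore calculate as if all data were clean. This changes probabilities and errors by $O(mn^2/K)$, which we make negligible by choosing $K$ last. Throughout, $b=\beta/n_{\rm tr}$.

### A. Proof of Theorem 1

**Construction.** List the possible empirical distributions of $m$ labels as $q_0,\dots,q_M$. Give $u\in\{0,\dots,MN\}$ the uniform prior. Set
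$$\varphi(jN,T)=2q_j(T)-\|q_j\|_2^2\in[-1,1],\qquad h(jN,T)=\mathbf 1\{q_j(T)=0\},$$
and interpolate both functions linearly in $u$. A bar denotes an average over the training labels.

If those labels have empirical distribution $q_{j^*}$, then
$$\bar\varphi(jN)=\|q_{j^*}\|_2^2-\|q_j-q_{j^*}\|_2^2.$$
Thus $\bar\varphi$ is a fixed piecewise linear function of $u/N$, with a unique maximum at $j^*$.

Let $w=(e,\varepsilon)$. Under $\pi(\cdot\mid u)$, the edge $e\in\{u-\frac12,u+\frac12\}$ and the signs $\varepsilon\in\{\pm1\}^K$ are independent and uniform. For $\delta\in(0,\frac12)$, take
$$\ell(u,w,(T,x))=\delta+(1-2\delta)h(u,T)+\sigma(u,e,T)\varepsilon_x,\qquad 0\le\sigma\le\delta.$$

Summing over the signs in (2) gives the edge $e$ a weight $\cosh(b\sigma)^{n_{\rm tr}}$. The log-odds of choosing the right edge can therefore be any number in $[-\theta_0,\theta_0]$, where $\theta_0=n_{\rm tr}\log\cosh(b\delta)>0$. Choose $\sigma$ so that they equal
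$$\theta(u,T)=\tfrac12\theta_0N\big(\varphi(u+1,T)-\varphi(u,T)\big),$$
with $\theta=0$ at the last vertex. Write $p=e^\theta/(1+e^\theta)$. The signs at the validation serial numbers remain uniform and independent of $e$.

**Stationary law.** Step (3) can move $U$ only if all $m$ tasks choose the same edge. So $U$ is an irreducible birth-and-death chain.

Given the common edge $u+\frac12$, the log-odds of $u+1$ against $u$ are $y_u+Y$. The term $y_u$ comes from $h$ and satisfies $|y_u|\le\gamma/N$. The term $Y$ is linear in the validation signs. Its law is symmetric and does not depend on the endpoint from which the chain came.

Let $\alpha_u$ be the resulting probability of choosing $u+1$. It would equal $\frac12$ if $y_u=0$. Hence both $\alpha_u$ and $1-\alpha_u$ are within a factor $e^{\gamma/N}$ of $\frac12$. The stationary law $\mu$ satisfies
$$\frac{\mu(u+1)}{\mu(u)}=\frac{\alpha_u}{1-\alpha_u}\prod_i\frac{p(u,T_i)}{1-p(u+1,T_i)}.$$
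Using $p=e^\theta(1-p)$ and telescoping,
$$\mu(u)\propto e^{\theta_0mN\bar\varphi(u)/2}\prod_i\big(1+e^{\theta(u,T_i)}\big)\prod_{u'<u}\frac{\alpha_{u'}}{1-\alpha_{u'}}.$$
The logarithm of the two products has absolute value at most $m(\theta_0+1)+2\gamma M$, independently of $N$. There are only $MN+1$ states, so $U/N\to j^*$ in probability as $N\to\infty$. Rounding $U/N$ recovers the multiset of tasks.

**The error.** We have $L_V(u,D)=\delta+(1-2\delta)h(u,T)$. For the uniform environment, the limiting error is at least $(1-2\delta)(1-m/|\mathcal T|)$. This can be arbitrarily close to $1$. Replacing $h$ by $1-h$ gives errors arbitrarily close to $-1$. ∎

### B. Lemmas for the Langevin Algorithm

Let $\xi_t$ solve (4) with $F=0$, using the same initial point and Brownian motion as $U_t$. Then $\xi_t\sim\pi$.

**Lemma 1.** *If $\|F\|\le\kappa$, then for every finite $t$,*
$$\|U_t-\xi_t\|\le\kappa,\qquad D(P_{U_t}\|\pi)\le\kappa^2,\qquad\int\Big(\frac{dP_{U_t}}{d\pi}\Big)^4d\pi\le e^{12\kappa^2}.$$

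*Proof.* The first claim follows from
$$X_t:=U_t-\xi_t=\int_0^te^{-(t-r)}F(U_r)\,dr.$$
If $t\le1$, put $\zeta_r=F(U_r)$. Otherwise put $\zeta_r=0$ before time $t-1$, and $\zeta_r=F(U_r)+X_{t-1}/(e-1)$ afterwards. In both cases $\zeta$ is adapted, and
$$X_t=\int_0^te^{-(t-r)}\zeta_r\,dr,\qquad\int_0^t\|\zeta_r\|^2dr\le4\kappa^2.$$

Let $M=2^{-1/2}\int_0^t\langle\zeta_r,dB_r\rangle$, so that $\langle M\rangle\le2\kappa^2$. By Girsanov's theorem, $U_t\sim\pi$ under $dQ=e^{-M-\langle M\rangle/2}dP$. Data processing bounds the divergence by $\mathbb E\langle M\rangle/2\le\kappa^2$. It bounds the fourth moment by $\mathbb Ee^{3M+3\langle M\rangle/2}\le e^{12\kappa^2}$. ∎

The next lemma makes (4) imitate a Gibbs distribution on a graph. For a function $\psi$ on the vertex set $\mathcal V$, let $\mathrm{Lip}(\psi)$ be its largest change along an edge. Define
$$\mu_\psi(s)\propto\deg(s)e^{\psi(s)}.$$
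We say that $\mu_\psi$ has Poincaré constant $\mathsf P$ if, for every $\varphi$,
$$\mathrm{Var}_{\mu_\psi}\varphi\le\mathsf P\,\mathbb E(\varphi(s)-\varphi(s'))^2,$$
where $s\sim\mu_\psi$ and $s'$ is a uniform neighbor of $s$.

**Lemma 2 (Emulation).** *There are universal $c_0,C_0>0$ such that the following holds. Let $R\ge C_0$, and take a connected graph with $2\le|\mathcal V|\le e^{c_0R^2}$. In dimension $d=\lceil R^2\rceil$ there are smooth functions $S$ and $\chi\in[0,1]$, sets $(\mathcal K_s)_{s\in\mathcal V}$, and a linear map $\varphi\mapsto\Theta_\varphi$ from functions on $\mathcal V$ to smooth functions on $\mathbb R^d$. All these functions have bounded derivatives, and they have the following properties.*

*(a) Everywhere, $\|\nabla S\|\le1$, $\|\nabla\chi\|\le60/R$ and $|\Theta_\varphi|\le\max|\varphi|$. On the support of $\chi$, $\|\nabla\Theta_\varphi\|\le6R\,\mathrm{Lip}(\varphi)$. On $\mathcal K_s$, $\chi=1$ and $|\Theta_\varphi-\varphi(s)|\le3\,\mathrm{Lip}(\varphi)$.*

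*(b) Suppose that $\mathrm{Lip}(\psi)\le1/R$, that $\max\psi-\min\psi\le R^2/8$, and that $\mu_\psi$ has Poincaré constant $\mathsf P\in[1,e^{c_0R^2}]$. Let $\tilde\chi\in[0,1]$ be a smooth function of $\chi$ that equals $\chi$ wherever $\chi\in\{0,1\}$. Run (4) with*
$$F=R\nabla S+\tilde\chi\nabla\Theta_\psi.$$
*Then, for every $\mathcal A\subseteq\mathcal V$ and $C_0R^4\mathsf P\le t\le\infty$,*
$$\mathbb P\Big(U_t\notin\bigcup_{s\in\mathcal A}\mathcal K_s\Big)\le3\mu_\psi(\mathcal A^c)+e^{-c_0R^2}.$$

*Proof.* Put $\delta=10^{-4}$ and $c_0=\delta^2/100$. We take $C_0$ sufficiently large.

**Step 1: Drawing the graph.** Choose unit vectors $(e_s)_{s\in\mathcal V}$ with $|\langle e_s,e_{s'}\rangle|\le1/5$ for $s\ne s'$. Normalized random sign vectors work with positive probability, since $|\mathcal V|^2e^{-d/50}<1$.

For each directed edge $(s,s')$, divide the great-circle arc from $e_s$ to $e_{s'}$ into $J=\lceil2R\rceil$ equal pieces. Call the $J+1$ division points *centers*, and give each the label $s(v)=s$. Consecutive centers are within distance $1/R$. The multiset $\mathcal C$ of all centers has size at most $e^{3c_0R^2}$.

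A center has the form $\alpha e_s+\alpha'e_{s'}$ with $\alpha,\alpha'\ge0$. Its unit norm forces $(\alpha+\alpha')^2\le5/2$. Consequently,
$$\langle v,v'\rangle\le\tfrac12\quad\text{if the edges of }v,v'\text{ have no common endpoint}.\tag{5}$$

Define
$$S(u)=\frac1R\log\sum_{v\in\mathcal C}e^{R\langle u,v\rangle},\qquad p_v(u)=e^{R\langle u,v\rangle-RS(u)},\qquad\Theta_\varphi=\sum_vp_v\,\varphi(s(v)).$$
Let $\|u\|_*=\max_{v\in\mathcal C}|\langle u,v\rangle|$, which is at most $\|u\|$. Define the tube
$$\mathcal N_r=\{u:\min_{v\in\mathcal C}\|u/R-v\|_*\le r\}.$$
Define $\mathcal K_s$ like $\mathcal N_{1/16}$, but using only the centers labeled $s$.

There is a $(60/R)$-Lipschitz function with values in $[0,1]$ that equals $1$ on $\mathcal N_{1/12}$ and $0$ outside $\mathcal N_{1/10}$. Mollify it over the unit ball to obtain $\chi$. Then $\chi=1$ on $\mathcal N_{1/16}$, and $\chi$ is supported in $\mathcal N_{1/8}$.

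**Step 2: Proof of (a).** Suppose $\|u/R-v^*\|_*\le1/8$, and put $s^*=s(v^*)$. Then $\langle u,v^*\rangle\ge7R/8$. By (5), centers on edges disjoint from that of $v^*$ have $\langle u,v\rangle\le5R/8$. Their total $p$-mass is therefore at most
$$|\mathcal C|e^{-R^2/4}\le e^{-R^2/5}.\tag{6}$$
Every other center has a label within graph distance $2$ of $s^*$. Hence
$$\sum_vp_v|\varphi(s(v))-\varphi(s^*)|\le\big(2+|\mathcal V|e^{-R^2/5}\big)\mathrm{Lip}(\varphi)\le3\,\mathrm{Lip}(\varphi).$$
Part (a) now follows from $\nabla S=\sum_vp_vv$ and
$$\nabla\Theta_\varphi=R\sum_vp_v\,(v-\nabla S)\big(\varphi(s(v))-\varphi(s^*)\big).$$

**Step 3: The process lies in the tube.** Direct calculation gives
$$\Delta S=R(1-\|\nabla S\|^2),\qquad\langle u,\nabla S\rangle\le S.$$
Also $\|\tilde\chi\nabla\Theta_\psi\|\le6\le\delta R$. By Itô's formula, the drift of $S(U_t)$ is at least $(1-\delta)R-S(U_t)$. For any fixed center $v_0$, it follows that
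$$S(U_t)\ge(1-e^{-t})(1-\delta)R+e^{-t}\langle U_0,v_0\rangle+\sqrt2\int_0^te^{-(t-r)}\langle\nabla S(U_r),dB_r\rangle.$$
The sum of the last two terms is $1$-sub-Gaussian. So, for $t\ge\log(1/\delta)$, both
$$S(U_t)\ge(1-3\delta)R\quad\text{and}\quad\|\xi_t\|_*\le\delta R$$
hold except with probability $(1+2|\mathcal C|)e^{-\delta^2R^2/2}$.

On this event, some center $v$ has $\langle U_t,v\rangle\ge(1-4\delta)R$, because $\log|\mathcal C|\le\delta R^2$. Thus $X_t=U_t-\xi_t$ satisfies $\langle X_t,v\rangle\ge(1-5\delta)R$. Lemma 1 gives $\|X_t\|\le(1+\delta)R$, so $\|X_t/R-v\|^2\le13\delta$. Therefore $\|U_t/R-v\|_*\le\sqrt{13\delta}+\delta<1/16$. We have shown
$$\mathbb P(U_t\notin\mathcal N_{1/16})\le e^{-25c_0R^2}\qquad\text{for all }t\ge\log(1/\delta).\tag{7}$$

**Step 4: A reversible comparison process.** Put $\bar\Theta=\log\sum_vp_ve^{\psi(s(v))}$. The law $\bar\nu\propto e^{RS+\bar\Theta}\pi$ is the Gaussian mixture
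$$\bar\nu=\sum_vq_v\,\mathcal N(Rv,I_d),\qquad q_v\propto e^{\psi(s(v))}.$$
Under $q$, the label has law $\mu_\psi$.

We bound the Poincaré constant of $\bar\nu$. For smooth $f$, let $f_v$ and $\mathcal D_v$ be the means of $f$ and $\|\nabla f\|^2$ under $\mathcal N(Rv,I_d)$. Put $\mathcal D=\sum_vq_v\mathcal D_v$ and $\varphi(s)=f_{e_s}$.

The Gaussians at consecutive centers $v,v'$ have $\chi^2$ divergence at most $e-1$. Cauchy–Schwarz and the Gaussian Poincaré inequality give $(f_v-f_{v'})^2\le2\mathcal D_v$. Summing along each arc shows that both
$$\mathbb E_q\big(f_v-\varphi(s(v))\big)^2\quad\text{and}\quad\mathbb E(\varphi(s)-\varphi(s'))^2$$
are at most $2J(J+1)\mathcal D$. Hence
$$\mathrm{Var}_{\bar\nu}f\le\big[1+4J(J+1)(1+\mathsf P)\big]\mathcal D.$$

On $\mathcal N_{1/8}$, Jensen's inequality, Step 2 and (6) give
$$0\le\bar\Theta-\Theta_\psi\le\log\big(e^{2/R}+e^{R^2/8-R^2/5}\big)+3/R\le1.$$
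Set
$$\Theta^\circ=\chi\Theta_\psi+(1-\chi)\bar\Theta,\qquad\nu\propto e^{RS+\Theta^\circ}\pi.$$
Then $e^{-1}\le d\nu/d\bar\nu\le e$, so $\nu$ has Poincaré constant $\mathsf P_\nu=O(R^2\mathsf P)$.

The Langevin diffusion for $\nu$ has force $F^\circ=R\nabla S+\nabla\Theta^\circ$. This equals $F$ on $\mathcal N_{1/16}$. Since $\|\nabla\bar\Theta\|\le2R$, we have $\|F-F^\circ\|\le3R$ everywhere.

**Step 5: Comparison.** Jensen's inequality over the mixture gives $\int(d\pi/d\bar\nu)^2d\pi\le e^{3R^2}$. Apply Lemma 1 with force bound $2R$, and then Cauchy–Schwarz. At every time $r$,
$$\chi^2(P_{U_r}\|\nu)\le e\cdot e^{24R^2}e^{3R^2/2}\le e^{26R^2}.$$

Let $t_*=14R^2\mathsf P_\nu$. For large $C_0$, we have $t-t_*\ge\log(1/\delta)$. Start the comparison diffusion from the law of $U_{t-t_*}$. After time $t_*$, it is within $e^{-R^2}$ of $\nu$ in total variation.

By Girsanov's theorem and (7), the KL divergence of the true path law from the comparison path law on this interval is at most
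$$\tfrac14t_*(3R)^2e^{-25c_0R^2}\le e^{-20c_0R^2}.$$
Pinsker's inequality shows that $P_{U_t}$ is within $2e^{-10c_0R^2}$ of $\nu$.

Finally, a draw from $\mathcal N(Rv,I_d)$ lies in $\mathcal K_{s(v)}$ except with probability $2|\mathcal C|e^{-R^2/512}$. Together with $\nu\le e\bar\nu$, this proves (b) for finite $t$. Convergence in total variation gives the case $t=\infty$. ∎

We next produce the required force from a bounded loss. The validation risk can be prescribed separately from the force.

**Lemma 3 (Realization).** *Assume $G\ge1$ and $b\ge b_0$, and put $\eta=b_0/300$. There is $C_1=C_1(b_0)\ge1$ with the following property. Let $R=\kappa/(2C_1)\ge6$. Suppose that smooth functions $S,\chi,\Psi_T,H_T$ with bounded derivatives satisfy*
$$\|\nabla S\|\le1,\quad0\le\chi\le1,\quad\chi\|\nabla\Psi_T\|\le6,\quad|H_T|\le1,\quad\|\nabla H_T\|+\|\nabla\chi\|\le\frac1{2C_1}.$$
*Then there are an admissible loss and a base prior such that, on clean data from task $T$,*
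$$L_V=\tfrac12+\eta H_T,\qquad-\gamma g=R\nabla S+\tilde\chi\nabla\Psi_T.$$
*Here $\tilde\chi$ is as in Lemma 2(b) and does not depend on $T$.*

*Proof.* Give $w=(\vartheta_1,\vartheta_2,\varepsilon)$ the uniform prior, where $\vartheta_1,\vartheta_2$ are angles and $\varepsilon\in\{\pm1\}^K$.

Let $\varrho(a)$ be the mean of $\cos\alpha$ under the density proportional to $e^{a\cos\alpha}$. It is increasing, and $\varrho(0)=0$. Set
$$\omega=\frac1{\gamma\eta\varrho(\beta\eta)},\qquad\alpha_1=\vartheta_1-\omega(RS+\gamma\eta H_T),\qquad\alpha_2=\vartheta_2-\omega\Psi_T.$$
Since $\beta\ge b_0$, the product $\gamma\omega$ is bounded in terms of $b_0$. Define two landscapes,
$$V_{\rm tr}=-\eta(\cos\alpha_1+\chi\cos\alpha_2),\qquad V_{\rm va}=\eta(\sin\alpha_1+\chi\sin\alpha_2+H_T).$$
Define $\sigma>0$ and the loss by
$$b^{-1}\log\cosh(b\sigma)=6\eta+V_{\rm va}-V_{\rm tr},\qquad\ell(u,w,(T,x))=\tfrac12+V_{\rm va}+\sigma\varepsilon_x.\tag{8}$$

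**Admissibility.** The right side of the first equation in (8) lies in $[\eta,11\eta]$. For $y\ge0$,
$$b_0\log\cosh y\le b^{-1}\log\cosh(by)\le y.$$
The left inequality holds because the middle expression increases with $b$ and $r\mapsto\log\cosh\sqrt r$ is concave. Thus $\eta\le\sigma\le1/3$, and $\ell\in[0,1]$.

Differentiating (8) gives $\|\nabla\sigma\|\le\|\nabla(V_{\rm va}-V_{\rm tr})\|/\tanh(b_0\eta)$. For a suitable $C_1(b_0)$, therefore,
$$\|\nabla_u\ell\|\le C_1\big(R/\gamma+\|\nabla H_T\|+\|\nabla\chi\|\big)\le G.$$
The higher derivatives are bounded as well.

**The update.** Summing over the signs in (2), the angles have density proportional to
$$e^{-\beta V_{\rm va}}\cosh(b\sigma)^{n_{\rm tr}}\ \propto\ e^{-\beta V_{\rm tr}}.$$
The validation signs remain uniform and independent of the angles. Hence $L_V=\frac12+\mathbb EV_{\rm va}$ and $g=\mathbb E\nabla_uV_{\rm va}$.

Both sines have mean zero. The cosines have means $\varrho(\beta\eta)$ and $\varrho(\beta\eta\chi)$. This gives the claimed $L_V$, and
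$$-\gamma g=\nabla(RS+\gamma\eta H_T)+\frac{\chi\,\varrho(\beta\eta\chi)}{\varrho(\beta\eta)}\nabla\Psi_T-\gamma\eta\nabla H_T.$$
The terms in $H_T$ cancel. Take $\tilde\chi=\chi\varrho(\beta\eta\chi)/\varrho(\beta\eta)$. ∎

The graph we use is the *subdivided cube* $\mathcal V_{k,N}$. It is obtained by cutting each edge of $[-1,1]^k$ into $2N$ steps of length $1/N$, and it has at most $2^{k+1}kN$ vertices.

**Lemma 4.** *Let $\psi(s)=\langle a,s\rangle$ on $\mathcal V_{k,N}$. Let $\mu_0\propto e^\psi$ be the product law on the corners $\{\pm1\}^k$. Then $\mu_\psi$ has Poincaré constant $16kN^2e^{8\|a\|_\infty}$. For every vertex set $\mathcal A$,*
$$\mu_\psi(\mathcal A)\le e^{4\|a\|_\infty}\mu_0\{y:\text{some cube edge at }y\text{ meets }\mathcal A\}.$$

*Proof.* Draw a corner $y\sim\mu_0$ and a uniform coordinate $j$. Let $y^{(j)}$ be $y$ with that coordinate flipped. Choose uniformly one of the $2N$ steps $(s,s')$ from $y$ to $y^{(j)}$.

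Every directed step arises in exactly one way, with probability proportional to $e^{\psi(y)}$. In the definition of the Poincaré constant, its probability is proportional to $e^{\psi(s)}$. Since $|\psi(s)-\psi(y)|\le2\|a\|_\infty$, the two laws agree within a factor $e^{4\|a\|_\infty}$. This proves the second claim.

Under the new law, put $\mathcal D=\mathbb E(\varphi(s)-\varphi(s'))^2$. Cauchy–Schwarz bounds both $\mathbb E(\varphi(s)-\varphi(y))^2$ and $\mathbb E(\varphi(y^{(j)})-\varphi(y))^2$ by $4N^2\mathcal D$. Efron–Stein then gives $\mathrm{Var}_{\mu_0}\varphi\le4kN^2\mathcal D$. So $\mathrm{Var}\,\varphi(s)\le16kN^2\mathcal D$. Changing measure on both sides proves the first claim. ∎

### C. Proof of Theorem 2

The upper bound follows from Theorem 3. For the lower bound, put $R=\kappa/(2C_1)$ and $c_2=c_0/10$. We may assume that $R$ and $m$ exceed any fixed constant.

In each case below we choose $k$, a large $\lambda$, and functions $h_T$ that are signed coordinates of the cube. Apply Lemma 2 to $\mathcal V_{k,N}$ with $N=\lceil R\lambda\rceil$. Apply Lemma 3 with
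$$\Psi_T=\Theta_{\lambda h_T},\qquad H_T=-\chi\Theta_{h_T}.$$
Its hypotheses hold because $\mathrm{Lip}(\lambda h_T)\le1/R$ and $\|\nabla H_T\|\le60/R+6/\lambda$.

By linearity, the total force is that of Lemma 2(b), with $\psi=\lambda\bar h$ and $\bar h=\frac1m\sum_ih_{T_i}$. Moreover,
$$\overline{\rm gen}=\eta\,\mathbb E\big[(\chi\,\Theta_{\bar h-\mathbb E_Th_T})(U_t)\big].\tag{9}$$
Negating $H_T$ reverses this error without changing the force. The dimension is $\lceil R^2\rceil\le\kappa^2$.

**Case 1: $\log m\le c_2R^2$.** Take
$$k=\min\{m,\lfloor c_2R^2\rfloor\},\qquad\lambda=\sqrt{mk}.$$
Let $T=(j,\varsigma)$ be uniform on $[k]\times\{\pm1\}$, and let $h_T(s)=\varsigma s_j$. The graph has at most $e^{c_0R^2}$ vertices, $\mathbb E_Th_T=0$, and
$$\psi(s)=\langle a,s\rangle,\qquad a_j=\sqrt{k/m}\,\sum_i\varsigma_i\mathbf 1\{j_i=j\}.$$

Since $k\le m$, direct calculation gives $\mathbb Ea_j^2=1$, $\mathbb Ea_j^4\le4$ and $\mathbb Ee^{\pm a_j}\le e$. By Hölder's inequality, $\mathbb E|a_j|\ge\frac12$. Define
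$$M=\mathbb E_{\mu_0}\psi=\sum_ja_j\tanh a_j.$$
The inequality $x\tanh x\ge x^2/(1+|x|)$ and Jensen's inequality give $\mathbb EM\ge k/6$.

Call the labels *good* if $\|a\|_\infty\le2\log k$ and $\|a\|_1\le R^2/16$. By Markov's inequality, they fail to be good with probability at most $2e/k+16c_2$.

For good labels, $\psi$ has oscillation at most $R^2/8$, and Lemma 4 gives $\mathsf P\le mR^{40}\le e^{c_0R^2}$. So Lemma 2(b) applies for $t\ge m\kappa^C$. Let $\mathcal A=\{s:\psi(s)\ge M-k/30\}$. Lemma 4 and Hoeffding's inequality give
$$\mu_\psi(\mathcal A^c)\le k^8\,\mu_0\big(\psi<M-k/30+4\log k\big)\le k^8e^{-c'k/\log^2k},$$
with $c'>0$ universal.

Write $Y=(\chi\Theta_\psi)(U_t)$. If $U_t\in\mathcal K_s$ for some $s\in\mathcal A$, then $Y\ge M-k/20$. For large $k$ and $R$, the event $\mathcal B=\{Y<M-k/20\}$ therefore has probability at most $1/1600$.

Always $|Y|\le\|a\|_1$ and $M\le\|a\|_1$, and $\mathbb E\|a\|_1^2\le k^2$. Cauchy–Schwarz gives
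$$\mathbb EY\ge\frac k6-\frac k{20}-2k\sqrt{\mathbb P(\mathcal B)}\ge\frac k{15}.$$
By (9),
$$\overline{\rm gen}\ge\frac\eta{15}\sqrt{\frac km}\ge c\min\Big\{1,\frac\kappa{\sqrt m}\Big\}.$$

**Case 2: $\log m>c_2R^2$.** Take $k=1$ and $\lambda=e^{c_2R^2/2}\le\sqrt m$. Let $T\in\{\pm1\}$ have mean $\theta$, and let $h_T(s)=Ts$. Then $\psi(s)=as$ with $a=\lambda\bar T$. Define
$$Y=(\chi\Theta_{\rm id})(U_t)\in[-1,1],\qquad\Phi(\theta)=\mathbb E_\theta Y,$$
where $\mathrm{id}(s)=s$.

For $a\in[40,120]$, Lemma 4 gives $\mathsf P=O(R^2\lambda^2)$, so Lemma 2(b) applies for $t\ge m\kappa^C$. Comparing the weights of $\{s<1/2\}$ and $\{s\ge3/4\}$ gives $\mu_\psi(s<1/2)\le16e^{-a/4}$. Given such labels, $Y\ge0.45$ with probability at least $0.99$.

At $\theta_*=80/\lambda$, the variable $a$ has mean $80$ and variance at most $1$. Chebyshev's inequality gives $\Phi(\theta_*)\ge0.4$. The same argument gives $\Phi(-\theta_*)\le-0.4$. The function $\Phi$ is a polynomial, so $\Phi'(\theta)\ge\lambda/200$ for some $|\theta|\le\theta_*\le\frac12$.

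Differentiating the product law of the labels and using (9), this environment has
$$\overline{\rm gen}=\eta\,\mathbb E_\theta[(\bar T-\theta)Y]=\frac{\eta(1-\theta^2)}m\,\Phi'(\theta)\ge\frac{c\,e^{c\kappa^2}}m.$$
The two cases prove the lower bound. ∎

### D. Proof of Corollary 1

Keep $R$ and $c_2$ as above. For large $C$, the hypothesis gives $\log m\le c_2R^2$. Take
$$k=\lfloor c_2R^2\rfloor,\qquad N=\lceil3mR\rceil,\qquad H_T=0,\qquad\Psi_T=\Theta_{3m\langle T,\cdot\rangle}.$$
If the only nonzero label is $T^*$, then $\psi(s)=3\langle T^*,s\rangle$. Its oscillation is $6k\le R^2/8$. The graph size and the Poincaré constant in Lemma 4 are at most $e^{c_0R^2}$, so Lemmas 2 and 3 apply.

Under $\mu_0$, the coordinates disagree with $T^*$ independently, each with probability less than $1/400$. More than $k/200$ disagree with probability $e^{-\Omega(k)}$. Moving along one cube edge changes only one coordinate.

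By Lemmas 2 and 4, with probability $1-e^{-\Omega(k)}$, the point $U_\infty$ lies in some $\mathcal K_s$ such that $s_j=T_j^*$ for at least $99\%$ of the coordinates. Let $\varphi_j(s)=s_j$. By Lemma 2(a), the sign of $\Theta_{\varphi_j}(U_\infty)$ recovers each of those coordinates. ∎

### E. Proof of Theorem 3

**The square-root bound.** Lemma 1 gives $I(U_t;D_{1:m})\le\kappa^2$. Apply (1).

The remaining bounds follow from stability in total variation. Let $F'$ and $U'_t$ be the force and the process after one task is replaced. Then $\|F-F'\|\le2\kappa/m$.

**The time-dependent bound.** By Girsanov's theorem, the two path laws have KL divergence at most $t\kappa^2/m^2$. Apply Pinsker's inequality.

**The exponential bound.** Couple two copies of the diffusion with force $F$ by reflection [17], starting at distance $r$. Until they meet, their distance is dominated by the solution of
$$d\rho=(2\kappa-\rho)\,dt+2\sqrt2\,dB,\qquad\rho_0=r.$$
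Let $\mathsf t_r$ be its hitting time of zero, and put $Q(y)=\kappa y/2-y^2/8$. The one-dimensional hitting-time formula gives
$$\mathbb E\,\mathsf t_r=\frac14\int_0^r\!\int_x^\infty e^{Q(y)-Q(x)}\,dy\,dx,\qquad\lim_{r\to0}\frac{\mathbb E\,\mathsf t_r}r\le\frac32e^{\kappa^2/2}.$$

Let $P_s$ be the semigroup of this diffusion, and let $\phi$ be a smooth test function with values in $[0,1]$. The coupling gives
$$\|\nabla P_s\phi\|_\infty\le\liminf_{r\to0}\mathbb P(\mathsf t_r>s)/r.$$
By Duhamel's formula and Fatou's lemma,
$$|\mathbb E\phi(U_t)-\mathbb E\phi(U_t')|\le\frac{2\kappa}m\int_0^\infty\|\nabla P_s\phi\|_\infty\,ds\le\frac{3\kappa e^{\kappa^2/2}}m.$$
Both time-uniform bounds pass to $t=\infty$.

**Gradient fields.** Suppose $\gamma g(\cdot,D)=\nabla\Psi_D$. The stationary law is proportional to $\pi\exp(-\frac1m\sum_i\Psi_{D_i})$. Replacing one task adds $\Lambda/m$ to the energy, where $\Lambda$ is $2\kappa$-Lipschitz. For $0\le r\le1$, let $\nu_r$ be the law obtained by adding $r\Lambda/m$ instead.

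Each $\nu_r$ is stationary for a force of norm at most $\kappa$. The first claim of Lemma 1 and the Gaussian Poincaré inequality give
$$\mathbb E_{\nu_r}|\Lambda-\mathbb E_\pi\Lambda|\le2\kappa^2+2\kappa.$$
For $\phi\in[0,1]$, it follows that
$$\Big|\frac d{dr}\mathbb E_{\nu_r}\phi\Big|=\frac{|\mathrm{Cov}_{\nu_r}(\phi,\Lambda)|}m\le\frac{2\kappa(1+\kappa)}m.$$
Integrating over $r$ completes the proof. ∎
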